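# Conditional Dichotomies for Aggregate Pseudorandom Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An aggregate pseudorandom function lets its key holder add up its values over exponentially large sets, and remains pseudorandom when these sums are revealed. We ask which set systems admit such a function, and prove two conditional dichotomy theorems.

The first concerns solution sets of Boolean constraint systems. If some allowed constraint is not affine, then under the randomized Exponential Time Hypothesis (ETH) there is no aggregate pseudorandom function on any superpolynomial domain, over any abelian group. If all constraints are affine, there is one on exponential domains. This holds unconditionally in the generic group model. It also holds in the plain model, with range $\mathbb Z_3$, under a non-standard subexponential assumption on cubic characters of binary fields. The second dichotomy concerns graph homomorphisms, and rests on ETH and subexponential DDH.

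Assuming one-way functions, we also characterize all set systems that can be aggregated in the generic group model. Finally, we show that efficient counting is not necessary for aggregation (under subexponential DDH) and not sufficient (unless $\mathsf{NP}\subseteq\mathsf{BPP}$).

## 1 Introduction

A pseudorandom function (PRF) [GGM86] gives a short description of an exponentially long, random-looking table. Ordinarily the key is only good for reading the table one entry at a time. Cohen, Goldwasser and Vaikuntanathan [CGV15], building on the huge random objects of [GGN10], defined *aggregate* PRFs (AGG-PRFs). Here the key also suffices to compute the sum of the entries over any set in a prescribed system, and the table must look random even to an adversary who can request such sums.

They constructed AGG-PRFs for intervals from one-way functions, and for hypercubes, decision trees and read-once formulas from the subexponential decisional Diffie–Hellman (DDH) assumption. Later work obtained these from polynomial assumptions [CH15, ABP15]. In the other direction, aggregation is impossible for general circuits [CGV15] and for DNFs [ABP15], since it would decide an NP-hard problem.

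Between these results lie most of the classes with tractable satisfiability, among them 2-CNFs, Horn formulas and systems of linear equations. The authors of [CGV15] asked for a negative result for a class in which satisfiability, or even counting, is easy. We address two questions:

- *Where is the boundary between set systems that can be aggregated and those that cannot?*
- *Is it the boundary between easy and hard counting?*

### 1.1 Our Results: Dichotomies

Let $\Gamma$ be a finite set of relations over a finite set $D$. A *$\Gamma$-formula* is a conjunction of constraints of two kinds: a relation of $\Gamma$ applied to variables and constants, or a unit constraint $x_i=a$. Let $\mathcal S(\Gamma,n)$ consist of the solution sets of $\Gamma$-formulas in $n=n(\lambda)$ variables, where $\lambda$ is the security parameter. Hypercubes are the case $\Gamma=\emptyset$. For $n=O(\log\lambda)$, any PRF can be aggregated by brute force.

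**Boolean Constraints.** A Boolean relation is *affine* if it is the solution set of a system of linear equations over $\mathbb F_2$.

**Theorem 1.1** (Boolean dichotomy). *Let $\Gamma$ be a finite set of Boolean relations.*

1. *Suppose some relation in $\Gamma$ is not affine, and assume ETH. Then for every $n=\omega(\log\lambda)$, the system $\mathcal S(\Gamma,n)$ has no AGG-PRF over any nontrivial abelian group.*
2. *Suppose all relations in $\Gamma$ are affine. Then for every polynomial $n$, the system $\mathcal S(\Gamma,n)$ has an AGG-PRF in the generic group model. Under Assumption 3.2 it has one in the plain model, with range $\mathbb Z_3$.*

The negative part covers classes, such as monotone 2-CNFs, in which both emptiness and equality of solution sets are easy to decide. It exploits the fact that an AGG-PRF tests linear identities among *many* sets. For example, let $I$ be the family of independent sets of a graph whose vertices are split into $k$ classes, and let $E_j$ be the family of vertex sets that miss class $j$. The function

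$$1_I\cdot\prod_{j=1}^k(1-1_{E_j})$$

is a signed sum of $2^k$ indicators of 2-CNF solution sets. It is nonzero exactly when some independent set meets every class.

The positive part needs a new function. The DDH constructions of [CGV15] use the Naor–Reingold PRF [NR04]. Its aggregate over a linear code has the code's weight enumerator in the exponent, and weight enumerators are #P-hard to compute (see [BAVB25, §4.1]). We use instead the function $x\mapsto\chi(t+x)$, where $\chi$ is a cubic character of a large binary field. Its sum over a subspace $V$ equals $\chi\big(\prod_{v\in V}(t+v)\big)$, and this product takes only $O(\dim^2V)$ field operations. Under the analogous assumption in characteristic three, we get a Boolean-valued AGG-PRF for all affine subspaces of $\mathbb F_3^n$.

**Graph Homomorphisms.** Let $H$ be an undirected graph, possibly with loops, identified with its edge relation. Call $H$ *simple to aggregate* if each component is an isolated vertex, a complete bipartite graph, or a clique with a loop at every vertex.

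**Theorem 1.2** (Graph dichotomy). *If $H$ is simple to aggregate, then under subexponential DDH, $\mathcal S(\{H\},n)$ has an AGG-PRF for every polynomial $n$. Otherwise, under ETH, it has none for any $n=\omega(\log\lambda)$.*

**Arbitrary Finite Domains.** A *Mal'tsev polymorphism* of $\Gamma$ is a map $p:D^3\to D$ that satisfies $p(a,a,b)=p(b,a,a)=b$ and, applied coordinatewise, preserves every relation of $\Gamma$.

**Theorem 1.3** (A necessary condition). *Assume ETH, and let $n=\omega(\log\lambda)$. If there is an AGG-PRF for the sets $\{x\in D^n:\exists w\ \varphi(x,w)\}$, where $\varphi$ ranges over $\Gamma$-formulas, then $\Gamma$ has a Mal'tsev polymorphism.*

### 1.2 Our Results: General Set Systems

A *linear sketch* is a random weight function with a short description that can be summed efficiently over each set of the system. It must detect, with noticeable probability, any fixed nonzero combination of polynomially many sets. No secrecy is required of it.

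**Theorem 1.4** (Characterization in generic groups). *Let $p\ge2^\lambda$ be a prime of polynomial length. A set system with a linear sketch modulo $p$ has an AGG-PRF in the generic group of order $p$. If one-way functions exist, the converse holds as well.*

The boundaries in Theorems 1.1 and 1.2 coincide with those of the counting dichotomies of Creignou and Hermann [CH96] and of Dyer and Greenhill [DG00]. For general set systems, the two properties come apart.

**Theorem 1.5** (Aggregation versus counting).

1. *Under subexponential DDH, there is an AGG-PRF for the sets of perfect matchings of bipartite graphs, although counting these is #P-complete.*
2. *There is an explicit set system whose sets can be counted exactly in polynomial time under every partial assignment, but which has no AGG-PRF unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Together, Theorems 1.1(1) and 1.5(2) supply both negative results requested in [CGV15].

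**Related Work.** Bogdanov and Wee [BW04] used linear dependencies among hypercubes to simulate parity queries with state. Linear independence also drives the security proofs of [ABP15]. Our generic group argument follows Shoup [Sho97] and resembles the analysis of hyperplane obfuscation in [CRV10].

The relations that we isolate in the hardness proofs are the familiar obstructions to counting [CH96, BD07]. The reduction from them is different, as Theorem 1.5 suggests it must be. The product formula for subspaces is due to Ore [Ore33], and related folding identities have been used to analyze symmetric Goppa codes [FOP+16]. Pseudorandomness from characters goes back to Damgård [Dam88].

**Open Questions.** We do not know how to base the affine case on a standard assumption such as DDH or LWE. We also do not know whether a Mal'tsev polymorphism suffices over larger domains. Linear equations over $\mathbb Z_4$ are a concrete unresolved case.

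**Organization.** Section 2 contains the definitions, the characterization and the impossibility results for constraint systems. Section 3 gives the constructions. Section 4 compares aggregation with counting.

## 2 Aggregate PRFs

A *set system* $\mathcal S$ consists of domains $X=X_\lambda$, whose elements have $\mathrm{poly}(\lambda)$ bits, together with families of subsets given by descriptions such as formulas. We always include the singletons, so point queries are a special case of aggregate queries. The number of variables $n(\lambda)$ is polynomially bounded and computable in time $\mathrm{poly}(\lambda)$.

The range $G$ is a finite abelian group with $|G|\ge2$ and polynomial-time addition, negation and zero test. For an integer-valued function $v$ on $X$ and $f:X\to G$, we write $\langle v,f\rangle=\sum_xv(x)f(x)$. All adversaries are non-uniform.

**Definition 2.1** (AGG-PRF [CGV15]). An *AGG-PRF* for $\mathcal S$ is a family $f_K:X\to G$ with efficiently samplable keys, satisfying the following.

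- **Efficient aggregation:** An algorithm $\mathsf{Aggregate}(K,S)$ outputs $\langle1_S,f_K\rangle$ for every key $K$ and every $S\in\mathcal S$. It runs in time polynomial in $\lambda$ and the length of the description of $S$.
- **Pseudorandomness:** No polynomial-size adversary distinguishes the oracle $S\mapsto\langle1_S,f_K\rangle$ from the oracle $S\mapsto\langle1_S,h\rangle$, for uniformly random $h:X\to G$, with non-negligible advantage.

We use the complexity leveraging argument of [CGV15, Lemma 2.1]. If membership in the sets is decidable in polynomial time, then aggregate queries can be answered from the full table of the function. So pseudorandomness follows once this table is indistinguishable from uniform by circuits of size $|X|\cdot\mathrm{poly}(\lambda)$.

### 2.1 A Characterization in the Generic Group Model

**Definition 2.2** (Linear sketch). A *linear sketch* for $\mathcal S$ modulo a prime $p$ is a family $w_k:X\to\mathbb Z_p$ with efficiently samplable keys and efficient aggregation, for which some $\delta=1/\mathrm{poly}(\lambda)$ has the following property. For every polynomial $t$, all large $\lambda$, and every nonzero $c\in\mathbb Z_p^X$ that is a linear combination of at most $t(\lambda)$ indicators of sets in $\mathcal S$,
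$$\Pr_k[\langle c,w_k\rangle\ne0]\ge\delta .$$

In the *generic group* of order $p$ [Sho97], elements are named by a random injection $\sigma:\mathbb Z_p\to\{0,1\}^L$, where $L$ is even and $2^L\ge2^\lambda p$. All parties know $p$ and have oracles $\mathsf{Label}(a)=\sigma(a)$ and $\mathsf{Add}(\sigma(a),\sigma(b))=\sigma(a+b)$. The second returns $\perp$ on invalid strings.

An AGG-PRF in this model has range $\sigma(\mathbb Z_p)$ and must aggregate correctly for every $\sigma$. The adversary's advice does not depend on $\sigma$.

*Proof of Theorem 1.4.*

**Construction.** Draw $m=\lceil\lambda/\delta\rceil$ independent sketch keys $k_1,\dots,k_m$ and uniform $r_1,\dots,r_m\in\mathbb Z_p$. Put
$$W=\sum_{j=1}^mr_jw_{k_j},\qquad f(x)=\sigma(W(x)).$$
The aggregate over $S$ is $\sigma\big(\sum_jr_j\langle1_S,w_{k_j}\rangle\big)$, which is efficiently computable.

**Security.** Let the adversary make $Q=\mathrm{poly}(\lambda)$ queries in total. Fix a nonzero combination $c$ of at most $Q$ indicators. Except with probability $e^{-\lambda}$, some $\langle c,w_{k_j}\rangle$ is nonzero, and then $\langle c,W\rangle$ is uniform. Hence, for each $a\in\mathbb Z_p$,
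$$\Pr[\langle c,W\rangle=a]\le\eta:=e^{-\lambda}+1/p. \tag{1}$$
A uniformly random $W:X\to\mathbb Z_p$, which gives the ideal game, also satisfies (1). We show that every distribution of $W$ satisfying (1) gives a game close to a single symbolic game.

First make $\mathsf{Add}$ reject all strings that have not appeared as oracle answers. At most $2Q$ such strings are submitted, and each is valid with conditional probability at most $p/(2^L-3Q)$. So this changes the game by at most $4Q2^{-\lambda}$.

In the symbolic game, labels name pairs $(a,c)\in\mathbb Z_p\times\mathbb Z_p^X$. The query $\mathsf{Label}(a)$ creates $(a,0)$, an aggregate query $S$ creates $(0,1_S)$, and $\mathsf{Add}$ adds pairs. Each new pair receives a random unused label.

Run the two games with the same coins and the same sequence of fresh labels. They agree unless two distinct pairs in the symbolic run have the same value $a+\langle c,W\rangle$. Such pairs must have different $c$. The symbolic run is independent of $W$, so by (1) this event has probability at most $Q^2\eta$. The adversary's advantage is therefore at most $2Q^2\eta+8Q2^{-\lambda}$.

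**The converse.** One-way functions give a strong pseudorandom permutation $\pi$ of $\{0,1\}^L$ [HILL99, GGM86, LR88]. Given a generic AGG-PRF, take $\sigma(a)=\pi(a)$ and implement $\mathsf{Add}$ using $\pi^{-1}$. The sketch key consists of the keys of $\pi$ and of the AGG-PRF, and $w(x)=\sigma^{-1}(f(x))$. Aggregation is correct because it is correct for every $\sigma$.

Let $c=\sum_{i\le t}c_i1_{S_i}\neq0$. A polynomial-size generic adversary can test whether $\langle c,w\rangle=0$, using $t$ aggregate queries and repeated doubling. With a random $\sigma$ and a random function, the test accepts with probability $1/p$. Replacing the function by the AGG-PRF, and then $\sigma$ by $\pi$, changes this probability negligibly. Taking the worst $c$ for each $\lambda$ as advice shows that $\delta=1/2$ works. ∎

### 2.2 Impossibility from Conflicts

We return to the plain model. The next lemma extends the test used for a single set in [CGV15, Theorem 2.2].

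**Lemma 2.3** (Zero test). *Suppose $\mathcal S$ has an AGG-PRF, and let $t$ be a polynomial. Consider $v=\sum_i\epsilon_i1_{S_i}$, where $\epsilon_i=\pm1$ and the descriptions have total length at most $t(\lambda)$. For a random key $K$, let*
$$Z=\sum_i\epsilon_i\,\mathsf{Aggregate}(K,S_i).$$
*If $v=0$, then $Z=0$. For all large $\lambda$, if $v$ takes the value $1$ or $-1$ somewhere, then $\Pr[Z\ne0]\ge1/3$.*

*Proof.* We have $Z=\langle v,f_K\rangle$, which gives the first claim. If $v(x)=\pm1$ for some $x$, then $\langle v,h\rangle$ is uniform in $G$ for a random function $h$, and so is nonzero with probability at least $1/2$. If the second claim failed for infinitely many $\lambda$, hardwiring the offending sums would give a distinguisher with advantage $1/6$. ∎

We use the randomized ETH in the following form, which is equivalent to the usual one by the sparsification lemma [IPZ01]. There is a constant $\delta_0>0$ such that no randomized algorithm decides satisfiability of 3-CNFs with $m$ clauses in time $O(2^{\delta_0m})$.

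**Definition 2.4** (Conflict). A *conflict* for $\Gamma$ consists of nonempty sets $U_0\subsetneq U\subseteq D^s$ and $V_0\subsetneq V\subseteq D^{s'}$, each the solution set of a $\Gamma$-formula, and a $\Gamma$-formula $\gamma$ such that, for all $u\in U$ and $v\in V$,
$$\exists w\ \gamma(u,v,w)\iff u\in U_0\ \text{ or }\ v\in V_0 .$$

**Theorem 2.5.** *Assume ETH. If $\Gamma$ has a conflict and $n=\omega(\log\lambda)$, then $\mathcal S(\Gamma,n)$ has no AGG-PRF.*

*Proof.* Suppose an AGG-PRF exists. Fix a large constant $g$. Let $\psi$ be a 3-CNF with $m$ clauses, and hence at most $3m$ variables. Set $\lambda=2^{\lceil m/g\rceil}$.

**Reduction.** Split the variables of $\psi$ into at most $\lceil3m/g\rceil$ groups, and its clauses into $\lceil m/g\rceil$ groups, each of size at most $g$. Each group gives a *class* of nodes.

- A variable group has one *left node* for each assignment to its variables.
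- A clause group has one *right node* for each assignment to the variables occurring in it that satisfies all its clauses.

There are $k\le4\log_2\lambda$ classes. A left node and a right node *clash* if they disagree on a variable.

We build a $\Gamma$-formula $\varphi$. Each left node gets $s$ variables, constrained to lie in $U$. Each right node gets $s'$ variables, constrained to lie in $V$. For every clash, add a copy of $\gamma$ on the two nodes, with fresh variables $w$.

A class has at most $2^{3g}$ nodes, and a clause group shares variables with at most $3g$ variable groups. So $\varphi$ has $O_g(m)=O_g(\log\lambda)$ variables and constraints. For large $m$ it fits into $n(\lambda)$ variables, and we leave the remaining variables free.

Call a left node *active* if its value is outside $U_0$, and a right node active if its value is outside $V_0$. Let $E_j$ be the $\Gamma$-formula stating that no node of class $j$ is active. Identifying formulas with their solution sets, define
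$$v=1_\varphi\prod_{j=1}^k(1-1_{E_j})=\sum_{J\subseteq[k]}(-1)^{|J|}\,1_{\varphi\wedge\bigwedge_{j\in J}E_j}. \tag{2}$$
This function takes values in $\{0,1\}$.

**Analysis.** We claim that $v\ne0$ if and only if $\psi$ is satisfiable.

Suppose $v(x)=1$, and choose an active node of $x$ in each class. The copies of $\gamma$ ensure that no two chosen nodes clash. The chosen left nodes therefore form an assignment that agrees with every chosen right node, and so satisfies $\psi$.

Conversely, given a satisfying assignment, activate exactly the nodes that agree with it. This is possible because $U_0$, $U\setminus U_0$, $V_0$ and $V\setminus V_0$ are all nonempty. Every class has an active node, and every clash has an inactive end. Thus each copy of $\gamma$ can be satisfied, giving a point where $v=1$.

The sum (2) has at most $\lambda^4$ terms, and for large $m$ each has a description of length at most $\lambda$. By Lemma 2.3, a constant number of zero tests decides $\psi$ with bounded error. The running time is $O(\lambda^c)=O(2^{cm/g})$, where $c$ depends on the AGG-PRF but not on $g$. Taking $g>c/\delta_0$ contradicts ETH. ∎

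### 2.3 Finding Conflicts

The following is a form of a lemma of [CH96]. We include a proof.

**Lemma 2.6.** *A Boolean language containing a non-affine relation $R$ has a conflict.*

*Proof.* Among the relations obtained from $R$ by fixing some coordinates and projecting away others, choose a non-affine relation $T$ of least arity $r$. The empty relation and all unary relations are affine, so $r\ge2$.

Let $T_{i,b}$ be the relation obtained from $T$ by fixing coordinate $i$ to $b$. By minimality, $T_{i,0}$, $T_{i,1}$ and their union $A$ are affine. Neither slice is empty, since otherwise $T$ would be affine.

One slice contains the other. If not, both are proper affine subspaces of $A$ that together cover $A$, so they are complementary halves of $A$. Then $T$ is the graph of an affine function on $A$, a contradiction.

For the sake of the analysis, complement coordinates so that $T_{i,1}\subseteq T_{i,0}$ for all $i$. Now $T$ is closed downwards and contains every unit vector. Each $T_{i,0}$ is affine and contains zero and all unit vectors, so it is the whole cube. Hence $T=\{0,1\}^r\setminus\{1^r\}$. If $r\ge3$, then $|T_{1,1}|=2^{r-1}-1$ is not a power of two, which is impossible for an affine relation.

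So $r=2$, and the original $T$ excludes exactly one pair $(\alpha,\beta)$. Take $U=V=\{0,1\}$, $U_0=\{1-\alpha\}$ and $V_0=\{1-\beta\}$. For $\gamma$, take $R$ with the chosen constants substituted and with the projected coordinates as $w$. ∎

Together with Theorem 2.5, this proves Theorem 1.1(1).

A relation $R\subseteq D^s\times D^{s'}$ is *rectangular* if $(a,b),(a,b'),(a',b)\in R$ implies $(a',b')\in R$.

**Lemma 2.7.** *A language containing a non-rectangular relation $R$ has a conflict.*

*Proof.* View $R$ as a bipartite graph with neighborhoods $N(\cdot)$. Every intersection of neighborhoods on one side is the solution set of a formula, obtained by substituting constants into $R$. We count the whole side as the empty intersection.

Among pairs $(U,V)$ of such intersections for which $R\cap(U\times V)$ is not rectangular, choose one minimizing $|U|+|V|$. Let $a,a',b,b'$ witness the failure of rectangularity. They are also witnesses for the pair $(U\cap N(b),\,V\cap N(a))$. By minimality, $U\subseteq N(b)$ and $V\subseteq N(a)$. Put
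$$U_0=U\cap\bigcap_{v\in V}N(v),\qquad V_0=V\cap\bigcap_{u\in U}N(u).$$
Then $a\in U_0$, $a'\notin U_0$, $b\in V_0$ and $b'\notin V_0$. Moreover, $R$ contains $U_0\times V$ and $U\times V_0$.

Suppose $(u,v)\in R$ for some $u\in U\setminus U_0$ and $v\in V\setminus V_0$. Choose $u'\in U$ with $(u',v)\notin R$. The pairs $(u,b),(u,v),(u',b)$ lie in $R$, so $R$ is not rectangular on $U\times(V\cap N(u))$. Since $u\notin U_0$, this pair of sets is smaller, a contradiction. Thus $\gamma=R$ gives a conflict. ∎

*Proof of the negative part of Theorem 1.2.* By Lemma 2.7 and Theorem 2.5, it suffices to show that a rectangular graph is simple to aggregate. In such a graph, the ends of any walk of length three are adjacent. By induction, so are the ends of any walk of odd length. Hence a bipartite component with an edge is complete bipartite. In a non-bipartite component, any two vertices, equal or not, are joined by an odd walk. That component is therefore a clique with all loops. ∎

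*Proof of Theorem 1.3.* Suppose $\Gamma$ has no Mal'tsev polymorphism. Introduce a variable $p(a,b,c)$ for each triple in $D^3$. The requirements that $p$ preserve every relation of $\Gamma$ and that $p(a,a,a)=a$ for all $a$ form a $\Gamma$-formula. Project its solution set to obtain
$$T=\Big\{\big((p(a,a,b))_{a\ne b},\ (p(b,a,a))_{a\ne b}\big)\Big\}.$$
Write $\mathbf a=(a)_{a\ne b}$ and $\mathbf b=(b)_{a\ne b}$. The three coordinate projections $D^3\to D$ show that $(\mathbf a,\mathbf b)$, $(\mathbf a,\mathbf a)$ and $(\mathbf b,\mathbf a)$ lie in $T$. The pair $(\mathbf b,\mathbf b)$ does not, since it would come from a Mal'tsev polymorphism.

So $T$ is not rectangular, and $\mathcal S(\{T\},n)$ has no AGG-PRF. But every $\{T\}$-formula can be efficiently rewritten as a projection of a $\Gamma$-formula. An AGG-PRF for the projections would therefore be one for $\mathcal S(\{T\},n)$. ∎

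## 3 Constructions of Aggregate PRFs

Fix a constant prime $q$. Let $\mathrm{Aff}(q,n)$ be the system of solution sets of linear systems in $\mathbb F_q^n$. If $\Gamma$ is Boolean and affine, then every $\Gamma$-formula is such a system with $q=2$. Sections 3.1 and 3.2 therefore prove Theorem 1.1(2). Section 3.3 completes the proof of Theorem 1.2.

### 3.1 Affine Subspaces in Generic Groups

The sketch is the isolating hash of Valiant and Vazirani [VV86].

**Lemma 3.1.** *For every polynomial $n$ and every prime $p$ of polynomial length, $\mathrm{Aff}(q,n)$ has a linear sketch modulo $p$.*

*Proof.* Choose $j\in\{1,\dots,n+1\}$ and an affine map $h:\mathbb F_q^n\to\mathbb F_q^j$ uniformly at random. Let $w$ be the indicator of $A=h^{-1}(0)$. Then $\langle1_S,w\rangle=|S\cap A|\bmod p$, which Gaussian elimination computes.

Let $c\neq0$ have support $T$. With probability $1/(n+1)$, $j$ is the least integer with $q^j\ge2|T|$. In that case $\mu=|T|q^{-j}$ lies in $[1/(2q),1/2]$. By pairwise independence of $h$,
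$$\Pr[|T\cap A|=1]\ge\mu(1-\mu)\ge\frac1{4q}.$$
When $T\cap A=\{x\}$, we have $\langle c,w\rangle=c(x)\ne0$. So $\delta=1/(4q(n+1))$ works. ∎

By Theorem 1.4, $\mathrm{Aff}(q,n)$ has an AGG-PRF in the generic group model, with no further assumption.

### 3.2 Affine Subspaces from Multiplicative Characters

We consider two settings:

- $(q,\ell)=(2,3)$, with $\kappa$ twice a prime;
- $(q,\ell)=(3,2)$, with $\kappa$ prime.

Call such $\kappa$ *admissible*. Let $F=\mathbb F_{q^\kappa}$, and note that $\ell$ divides $|F|-1$. Fix $\zeta\in F$ of order $\ell$, and define $\chi:F^*\to\mathbb Z_\ell$ by
$$y^{(|F|-1)/\ell}=\zeta^{\chi(y)}.$$
This is an efficiently computable homomorphism. We set $\chi(0)=0$.

**Assumption 3.2** (Shifted characters, for the chosen setting). *There is $0<\epsilon\le1$ such that the following holds for all large admissible $\kappa$. No oracle circuit of size $2^{\kappa^\epsilon}$ distinguishes $y\mapsto\chi(t+y)$, for uniform $t\in F$, from a random function $F\to\mathbb Z_\ell$ with advantage above $2^{-\kappa^\epsilon}$.*

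The assumption involves only ordinary point queries. It is the small-characteristic analogue of the conjectured security of the Legendre PRF, which derives from [Dam88]. It has received far less scrutiny than the prime-field version. As with DDH, it fails against quantum adversaries [DHI06]. We restrict $\kappa$ as a precaution against subfields of moderate size.

**Construction.** Take the least admissible $\kappa\ge(2n+\lambda)^{1/\epsilon}$. Identify $\mathbb F_q^n$ with any $n$-dimensional $\mathbb F_q$-subspace $X$ of $F$. The key is a uniform $t\in F\setminus X$, and
$$f_t(x)=\chi(t+x).$$

**Theorem 3.3.** *Under Assumption 3.2, for every polynomial $n$, this family is an AGG-PRF for $\mathrm{Aff}(q,n)$ with range $\mathbb Z_\ell$.*

*Proof.*

**Correctness.** An inconsistent system has aggregate $0$. Otherwise, write the solution set as $S=a+\mathrm{span}(v_1,\dots,v_d)$, with the $v_i$ linearly independent. Define
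$$L_i(Y)=\prod_{v\in\mathrm{span}(v_1,\dots,v_i)}(Y+v).$$
We claim that each $L_i$ is $\mathbb F_q$-linear. This is clear for $L_0(Y)=Y$. Suppose it holds for $L_{i-1}$. The identity $\prod_{c\in\mathbb F_q}(Z+cB)=Z^q-B^{q-1}Z$ gives
$$L_i(Y)=\prod_{c\in\mathbb F_q}\big(L_{i-1}(Y)+cL_{i-1}(v_i)\big)=L_{i-1}(Y)^q-L_{i-1}(v_i)^{q-1}L_{i-1}(Y), \tag{3}$$
which is again linear.

Since $t\notin X$, no $t+x$ is zero. Therefore
$$\sum_{x\in S}f_t(x)=\chi\Big(\prod_{x\in S}(t+x)\Big)=\chi\big(L_d(t+a)\big).$$
For $i=0,\dots,d$, the algorithm maintains the values of $L_i$ at the points $t+a,v_1,\dots,v_d$, updating them by (3). This takes $O(d^2)$ field operations, followed by one evaluation of $\chi$.

**Security.** An adversary in the aggregate game yields a distinguisher for the table of $f_t$. For large $\lambda$, its size, including the queries that build the table, is
$$q^n\cdot\mathrm{poly}(\lambda)\le2^{2n+\lambda}\le2^{\kappa^\epsilon}.$$
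Conditioning on $t\notin X$ changes its advantage by at most $q^{n-\kappa}\le2^{-\lambda}$. By Assumption 3.2, the advantage is at most $2^{1-\lambda}$. ∎

For $q=2$, the key holder can in particular sum over any set accepted by a polynomial-size parity decision tree, and can compute any Walsh–Hadamard coefficient of $f_t$ over $\mathbb Z_3$.

### 3.3 Graph Homomorphisms from DDH

Subexponential DDH asserts that, for some $\epsilon>0$ and some family of prime-order groups with parameter $\kappa$, circuits of size $2^{\kappa^\epsilon}$ have DDH advantage at most $2^{-\kappa^\epsilon}$. Consider the Naor–Reingold function on $N=\mathrm{poly}(\lambda)$ bits,
$$\mathrm{NR}_K(z)=g^{K_0\prod_iK_i^{z_i}}.$$
Under this assumption, with $\kappa$ a large enough polynomial, its table is pseudorandom against circuits of size $2^N\mathrm{poly}(\lambda)$ ([NR04]; see [CGV15, §3.2]).

*Proof of the positive part of Theorem 1.2.* Let $D$ be the vertex set of $H$. Encode each $x_i\in D$ as a unit vector and apply $\mathrm{NR}$, obtaining
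$$f(x)=g^{K_0\prod_iK_{i,x_i}}.$$
Pseudorandomness follows by leveraging. It remains to compute $\sum_{x\in S}\prod_iK_{i,x_i}$.

A constraint with no variables is either vacuous or makes $S$ empty. Unit constraints, and constraints between a variable and a constant, forbid certain values of that variable. We handle these by setting the corresponding $K_{i,a}$ to zero.

The remaining constraints form a graph on the variables, and the sum factors over its connected components $I$. Write
$$P(J,A)=\prod_{i\in J}\sum_{a\in A}K_{i,a}.$$
If $I$ has no edge or loop, its factor is $P(I,D)$. Otherwise $I$ must map into a single component of $H$ that has an edge, and its factor is the sum of the following terms.

- Each looped clique $A$ contributes $P(I,A)$.
- Each complete bipartite component with sides $A,B$ contributes $P(I_0,A)P(I_1,B)+P(I_0,B)P(I_1,A)$ if $I$ is bipartite with sides $I_0,I_1$. It contributes zero if $I$ is not bipartite.

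All of these are computable in polynomial time. ∎

## 4 Connection to Counting

### 4.1 Aggregation without Counting

Let the domain be $\{0,1\}^{r\times r}$ for a polynomial $r=r(\lambda)$. For a bipartite graph with $r\times r$ biadjacency matrix $B$, let $M_B$ be the set of permutation matrices supported on $B$. Computing $|M_B|$ is #P-complete [Val79].

*Proof of Theorem 1.5(1).* Let $s(x)$ be the sign of $x$ if $x$ is a permutation matrix, and $1$ otherwise. Define
$$f(x)=\mathrm{NR}_K(x)^{s(x)}.$$
Inverting a fixed set of entries maps a uniform table to a uniform table. So the table of $f$ is pseudorandom, and leveraging applies. The signs turn the exponent of the aggregate into the determinant of Edmonds [Edm67]:
$$\prod_{x\in M_B}f(x)=g^{K_0\sum_\pi\mathrm{sgn}(\pi)\prod_iB_{i,\pi(i)}K_{i,\pi(i)}}=g^{K_0\det(B_{ij}K_{ij})}.$$
This is computable in polynomial time. ∎

### 4.2 Counting without Aggregation

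We hide an arbitrary circuit in a set in such a way that the count on any hypercube depends on at most three of the circuit's values.

**Construction.** Let $q$ be the least prime with $q\ge6\lambda$. For $y\in\{0,1\}^\lambda$, put
$$P_y(Z)=\sum_{i=1}^\lambda y_iZ^{i-1}\in\mathbb F_q[Z].$$
A point $x$ of the domain consists of $q$ blocks, indexed by $z\in\mathbb F_q$. Each block has $\binom q2$ bits, which we read as the edge orientations of a tournament on the vertex set $\mathbb F_q$. Define
$$\mathrm{Cell}(y)=\{x:\ P_y(z)\text{ is a sink in block }z\text{, for every }z\}.$$
Each cell is a hypercube. The cells are disjoint, because a tournament has at most one sink.

Let $\mathrm{Odd}$ be the set of points of odd Hamming weight. For a circuit $C$ on $\lambda$ inputs, let
$$S_C=\mathrm{Odd}\ \triangle\bigcup_{y:\,C(y)=1}\mathrm{Cell}(y),$$
and use $C$ as the description of this set. Membership is decidable in polynomial time: find the sinks, interpolate, and evaluate $C$.

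**Lemma 4.1.** *Given $C$ and a hypercube $B$, one can compute $|S_C\cap B|$ in polynomial time.*

*Proof.* We have
$$|S_C\cap B|=|\mathrm{Odd}\cap B|+\sum_{y:\,C(y)=1}\ \sum_{x\in B\cap\mathrm{Cell}(y)}(-1)^{|x|}.$$
The first term is easy to compute. The inner sum ranges over a hypercube or the empty set, so it vanishes unless $B\cap\mathrm{Cell}(y)$ is a single point. Call $y$ *relevant* in that case.

Let $y$ be relevant, and consider block $z$. If $B$ leaves some edge $\{a,b\}$ of this block free, then the cell must fix that edge, so $P_y(z)\in\{a,b\}$. If $B$ fixes the whole block, then $P_y(z)$ is its unique sink. Thus $B$ alone determines lists $\Lambda_z$ of size at most two such that $P_y(z)\in\Lambda_z$ for all relevant $y$ and all $z$.

We recover these $y$ by Sudan's interpolation method [Sud97]. Find a nonzero polynomial $Q(Z,Y)$, with $\deg_ZQ\le\lfloor q/2\rfloor$ and $\deg_YQ\le3$, that vanishes at all $(z,a)$ with $a\in\Lambda_z$. It exists because there are $4(\lfloor q/2\rfloor+1)>2q$ coefficients and at most $2q$ conditions.

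For relevant $y$, the polynomial $Q(Z,P_y(Z))$ has $q$ roots and degree at most $q/2+3(\lambda-1)<q$. It is therefore zero, and $Y-P_y(Z)$ divides $Q$. There are at most three factors of this form, and they can be found in time $\mathrm{poly}(q)$ [Len85]. We compute the corresponding terms of the sum directly. ∎

*Proof of Theorem 1.5(2).* Lemma 4.1 gives the counting algorithm. Let $C_0$ be a circuit that always outputs zero. The function $1_{S_C}-1_{S_{C_0}}$ takes values in $\{0,1,-1\}$, and it is nonzero exactly when $C$ is satisfiable. By Lemma 2.3, an AGG-PRF for the sets $S_C$ would put circuit satisfiability in $\mathsf{BPP}$. ∎
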